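\documentclass[11pt]{article}
\usepackage{times}
\usepackage[centertags]{amsmath}
\usepackage{amssymb,amsthm}
\usepackage{natbib}
\def\E{\mathrm{E}}
\def\le{\leqslant}
\def\ge{\geqslant}
\def\one{\mathbf{1}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}[section]

\begin{document}
\title{Acceptance-Rejection without Fluctuation\\ and the Bernstein Polynomial Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\begin{center}
\textbf{Abstract}
\end{center}
The acceptance-rejection method turns a sample from one distribution into a smaller sample from another. It has been used to justify the Bernstein polynomial model as an approximate model. The number of accepted observations fluctuates according to the law of the iterated logarithm, and this paper asks whether it has to. We show that an i.i.d.\ sequence from $P$ can be thinned to an i.i.d.\ sequence from $Q$ so that, for all $n$ at once, the number accepted among the first $n$ is $n/r$ {\em rounded up or down}, if and only if $Q(A)\ge P(A)^r$ for every event $A$. Otherwise the deviation reaches at least order $\log n$ almost surely. The construction is a case of a sharp theorem for dependent and non-identically distributed targets. For positive densities with $d$ continuous derivatives, the worst-case proportion that must be discarded to make the Bernstein model of degree $m$ exact has order $(m\log m)^{-d/2}$. If $d\ge3$ and the $j$-th observation is given a degree of order $j^{2/d}$, one deletion from the whole infinite sequence is enough.

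\section{Introduction}
A statistical model is usually only close to the distribution of the data. One way to measure how close is to count the observations that have to be set aside before the others follow the model exactly. \cite{Guan2015} introduced this idea for the Bernstein polynomial model of \cite{Guan2014}, with both raw and grouped data. The model of degree $m$ is the set ${\cal D}_m$ of mixtures of the beta densities
$$\beta_{mj}(t)=(m+1)\binom mj t^j(1-t)^{m-j},\quad j=0,\ldots,m,$$
and ${\cal D}_m\subset{\cal D}_{m+1}$. By a theorem of \cite{Lorentz1963}, a positive density $f$ on $[0,1]$ with $d$ continuous derivatives is uniformly within ${\cal O}(m^{-d/2})$ of some $f_m\in{\cal D}_m$. Guan applied the acceptance-rejection method of \cite{vonNeumann1951} to a sample from $f$. His Lemma 3, stated for even $d$, says that
\begin{equation}\label{eq:guan}
n-{\cal O}(nm^{-d/2})-{\cal O}\Big(\sqrt{nm^{-d/2}\log\log n}\Big)
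\end{equation}
of the first $n$ observations form a sample from $f_m$.

The last term of (\ref{eq:guan}) arises because each observation is accepted or rejected on its own. This is natural in simulation, where the proposals are generated one after another and the selection is made by a stopping time \citep{Letac1975}. In Guan's argument, however, the data are already there and a rule may look at all of them. This suggests a question which seems not to have been asked. {\em Can the observations be accepted at a steady pace, with no random fluctuation in their number, while those accepted still follow the model exactly? If so, what is the fastest such pace?}

Some special cases follow from earlier work. One of $r$ independent observations from $P$ can be selected so as to have distribution $Q$ if and only if $Q(A)\ge P(A)^r$ for all $A$. This is a form of the theorem of \cite{Border1991} on auctions. Applied to consecutive blocks, it gives a steady pace when $r$ is an integer. But then at least half of the data are lost unless $Q=P$, whereas an approximate model calls for $r$ slightly larger than one. For two classes and a fixed sample size, the existence of a subsample of given size and distribution is decided by the stochastic ordering of binomial distributions \citep{Proschan1976,Klenke2010}. Comparisons at a fixed sample size ignore the order of the data and do not give one rule that serves all sample sizes. Rules that look at a whole configuration were used by \cite{Angel2011} for a different purpose, namely to thin a Poisson process without additional randomness.

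We shall answer the question for arbitrary distributions. Call the least real $r\ge1$ such that $Q(A)\ge P(A)^r$ for all $A$ the {\em cost} of $Q$. The main result, Theorem \ref{thm:main}, says that fractional costs add without any loss from rounding. If the conditional distribution of $Y_j$ given its past costs at most $r_j$, then $Y_1,Y_2,\ldots$ can be found as a subsequence of an i.i.d.\ sequence from $P$, with every $Y_j$ appearing no later than position $\lceil r_1+\cdots+r_j\rceil$. The positions are independent of the values, and none of these deadlines can be improved in general. For an i.i.d.\ target, the fastest steady pace is exactly the reciprocal of the cost.

For the Bernstein model this removes the last term of (\ref{eq:guan}). We also find the exact order of the middle term. Lorentz's uniform rate $m^{-d/2}$, which is also the starting point of \cite{Holtz2011}, improves to $(m\log m)^{-d/2}$ and no further. Similar logarithmic gains are known in the dual problem of estimating a binomial mixing distribution \citep{Vinayak2019,Lee2026}.

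Section \ref{sect:thinning} introduces the cost, gives an algorithm for deleting one observation, and states the main theorem. The fluctuation of the number of accepted observations is determined in Section \ref{sect:fluct}. Section \ref{sect:degree} treats the Bernstein model and its degree, and Section \ref{sect:examples} contains examples. All proofs are collected in the Appendix.

\section{Thinning on a Schedule}\label{sect:thinning}
\subsection{The cost of a distribution}
Let $X=(X_1,X_2,\ldots)$ be i.i.d.\ with distribution $P$ on a Polish space $\Omega$. For raw data $\Omega=[0,1]$, and for grouped data $\Omega$ is the set of class intervals. A {\em thinning} is a random sequence of integers $1\le T_1<T_2<\cdots$, which may depend on all of $X$ and on additional random numbers. We write
$$X_T=(X_{T_1},X_{T_2},\ldots),\qquad \nu(n)=\#\{j: T_j\le n\}.$$
It is a thinning {\em to $Q$} if $X_T$ is i.i.d.\ with distribution $Q$, which forces $Q\ll P$. It is {\em noninformative} if $T$ is independent of $X_T$. In that case the likelihood of the accepted observations is exact even when their number and positions are given.

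For $Q\ll P$ define
$$c=c(P,Q)=\operatorname*{ess\,sup}\frac{dQ}{dP},$$
$$\rho=\rho(P,Q)=\inf\{r\ge1: Q(A)\ge P(A)^r \mbox{ for all Borel } A\}.$$
The infimum is attained if it is finite. When $c<\infty$, the usual acceptance-rejection method is a noninformative thinning to $Q$ that spends $c$ observations on average for each one accepted. The cost $\rho$ is easy to bound or compute.

\begin{lemma}\label{lem:cost}
(i) We have $c\le\rho$.
(ii) If $|dQ/dP-1|\le\epsilon<1$, then $\rho\le1-\log_2(1-\epsilon)$.
(iii) Let $P$ and $Q$ give probabilities $\theta_i>0$ and $\theta_i'$ to $N\ge2$ classes, numbered so that $\theta_i'/\theta_i$ is nondecreasing. Then
$$\rho=\max_{1\le l<N}\frac{\log(\theta_1'+\cdots+\theta_l')}{\log(\theta_1+\cdots+\theta_l)}.$$
\end{lemma}

\subsection{The deletion algorithm}
The exponential distribution with rate $r\ge1$ has cost $r$ relative to the one with rate 1. The general problem will be reduced to this case, and then to a single deletion.

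Let $r_1,\ldots,r_k\ge1$, and suppose that $s=r_1+\cdots+r_k-k$ satisfies $1\le s\le r_k$. Let $Z_1,\ldots,Z_{k+1}$ be independent exponential variables with rates
$$s_1=\cdots=s_k=1,\qquad s_{k+1}=s.$$
We want to delete one of them so that the others, in their original order, are independent exponentials with rates $r_1,\ldots,r_k$. Put $r_0=1$, $r_{k+1}=s$, and
$$\alpha_l=r_l-s_l\ge0,\qquad \gamma_l=r_{l-1}-s_l\ge0,\qquad l=1,\ldots,k+1.$$
The rate of $Z_l$ has to increase by $\alpha_l$ if the deletion is to its right, and by $\gamma_l$ if the deletion is to its left. Note that $\gamma_1=\alpha_{k+1}=0$ and
\begin{equation}\label{eq:balance}
\sum_{l\le j}\alpha_l+\sum_{l>j}\gamma_l=r_j,\qquad j=0,\ldots,k+1.
\end{equation}
Regard the $Z_l$ as failure times, with risk set $S=S(t)=\{l:Z_l>t\}$, and let
$$a_j(t)=\sum_{l\in S(t),\,l\le j}\alpha_l,\qquad b_j(t)=\sum_{l\in S(t),\,l>j}\gamma_l.$$
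The algorithm updates numbers $H_j(t)$ and $G_j(t)=1-H_j(t)$, $j=0,\ldots,k+1$, starting from $H_j(0)=a_j(0)/r_j$.

\medskip\noindent\textbf{Drift Step.} Between failures solve the linear equations
\begin{equation}\label{eq:drift}
H_j'=a_jG_j-b_jH_j.
\end{equation}
\textbf{Jump Step.} At time $Z_l$ multiply $H_j$ by $r_{l-1}/s_l$ for each $j<l$, and multiply $G_j$ by $r_l/s_l$ for each $j\ge l$.

\medskip\noindent\textbf{Deletion Step.} After the last jump draw an index $I$ such that $\Pr(I\le j\mid Z_1,\ldots,Z_{k+1})=H_j$, and delete $Z_I$.

\medskip
One may think of $H(t)$ as the posterior distribution function of $I$ given the failures up to time $t$. The difficulty is to show that it remains a distribution function.

\begin{theorem}\label{thm:one}
At all times $0=H_0\le H_1\le\cdots\le H_{k+1}=1$. The variables left after deleting $Z_I$ are independent exponentials with rates $r_1,\ldots,r_k$, and they are jointly independent of $I$. Moreover $\Pr(I\le j)=H_j(0)$.
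\end{theorem}

\subsection{General targets}
Let $r_1,r_2,\ldots$ be real numbers not less than one, $R_0=0$, and $R_j=r_1+\cdots+r_j$. A {\em schedule} is a strictly increasing sequence of integers $\tau=(\tau_1,\tau_2,\ldots)$ such that
\begin{equation}\label{eq:schedule}
R_{j-1}<\tau_j<R_j+1\quad\mbox{for all } j.
\end{equation}

\begin{theorem}\label{thm:main}
There is a distribution $\pi$ on the schedules, depending only on $r_1,r_2,\ldots$, with the following property. Let $\mu$ be the distribution of any sequence $Y_1,Y_2,\ldots$ in $\Omega$ whose regular conditional distributions satisfy
\begin{equation}\label{eq:cond}
\Pr(Y_j\in A\mid Y_1,\ldots,Y_{j-1})\ge P(A)^{r_j}\quad\mbox{for all Borel $A$ and all $j$}.
\end{equation}
Then there is a thinning $T$ of $X$ such that $(T,X_T)$ has distribution $\pi\otimes\mu$.
\end{theorem}

\begin{remark}
The deadline $T_j\le\lceil R_j\rceil$ is best possible for every $j$ and every choice of the $r_j$. Let $P$ be uniform on $[0,1]$ and let the $Y_j$ be independent beta$(r_j,1)$, so that (\ref{eq:cond}) holds. If $T_j\le n$ almost surely, then $\max_{i\le n}X_i\le t$ implies $\max_{i\le j}Y_i\le t$. Hence $t^n\le t^{R_j}$ for $0<t<1$, and $n\ge R_j$.
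\end{remark}

\begin{remark}
In general the rule has to look ahead. If $T_1$ is a stopping time with largest possible value $n$, then $\{T_1=n\}$ is independent of $X_n$. So the distribution of $X_{T_1}$ is at least $\Pr(T_1=n)P$, which excludes the preceding example when $r_1>1$.
\end{remark}

\section{Fluctuation of the Number of Accepted Observations}\label{sect:fluct}
For $r\ge1$ we measure the departure of a thinning from the pace $1/r$ by
$$\Gamma_n=\max_{0\le i\le n}|\nu(i)-i/r|.$$
For the usual method with $r=c>1$, the upper envelope of $\Gamma_n$ has order $\sqrt{n\log\log n}$. The next theorem answers the question of the Introduction.

\begin{theorem}\label{thm:fluct}
Let $Q\ll P$ and $r\ge1$.
\begin{itemize}
\item[(i)] If $r\ge\rho$, there is a noninformative thinning to $Q$ such that
$$\lfloor n/r\rfloor\le\nu(n)\le\lceil n/r\rceil\quad\mbox{for all } n.$$
\item[(ii)] If $r<\rho$, every thinning to $Q$ has $\liminf_{n}\Gamma_n/\log n>0$ a.s. If $c<r<\rho$, some noninformative thinning to $Q$ has $\Gamma_n={\cal O}(\log n)$ a.s.
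\item[(iii)] If $r<c$, every thinning to $Q$ has $\liminf_n\Gamma_n/n>0$ a.s.
\end{itemize}
\end{theorem}

Thus a deviation that can be made $o(\log n)$ can be kept below one forever.

\begin{remark}\label{rem:fixed}
Suppose that a rule designed for one sample size $n$ always selects $J$ of the $n$ observations, and that these are i.i.d.\ from $Q$. If all the observations lie in $A$ then so do the selected ones. Hence $P(A)^n\le Q(A)^J$ for all $A$, and $J\le\lfloor n/\rho\rfloor$. The single thinning in (i) with $r=\rho$ therefore guarantees, at every $n$, as many observations as any rule designed for that $n$ alone.
\end{remark}

\section{The Bernstein Model and Its Degree}\label{sect:degree}
Let $\|\cdot\|$ be the supremum norm on $[0,1]$. Fix an integer $d\ge1$ and $0<\delta<1<M$. Let ${\cal F}$ be the class of densities $f\in C^{(d)}[0,1]$ with $f\ge\delta$ and $\|f^{(i)}\|\le M$ for $i=0,\ldots,d$. We identify a distribution with its density, and put
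$$\varepsilon_m=(m\log m)^{-d/2}.$$
All constants in this section are positive and depend only on $d$, $\delta$ and $M$.

\begin{theorem}\label{thm:approx}
There are constants $C_0$, $C_1$ and $m_0$ such that, for $m\ge m_0$, each of
$$\sup_{f\in{\cal F}}\inf_{g\in{\cal D}_m}\|f-g\|,\quad
\sup_{f\in{\cal F}}\inf_{g\in{\cal D}_m}\{c(f,g)-1\},\quad
\sup_{f\in{\cal F}}\inf_{g\in{\cal D}_m}\{\rho(f,g)-1\}$$
lies between $C_0\varepsilon_m$ and $C_1\varepsilon_m$.
\end{theorem}

So, in the worst case over ${\cal F}$, a steady pace increases the proportion discarded by no more than a constant factor.

\begin{theorem}\label{thm:bernstein}
There are constants $C$, $K_0$, $K_1$ and $K$ such that the following hold for i.i.d.\ observations from $f\in{\cal F}$.
\begin{itemize}
\item[(i)] For each $m\ge m_0$ there is a noninformative thinning to some $f_m\in{\cal D}_m$ such that
\begin{equation}\label{eq:new}
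\nu(n)\ge n-\big\lceil Cn(m\log m)^{-d/2}\big\rceil\quad\mbox{for all } n.
\end{equation}
\item[(ii)] Let $n$ be sufficiently large. If $m\ge K_1n^{2/d}/\log n$, one of $n$ observations can be deleted so that the others are i.i.d.\ from a member of ${\cal D}_m$. If $m\le K_0n^{2/d}/\log n$, this is impossible for some $f\in{\cal F}$.
\item[(iii)] Let $d\ge3$ and $m(j)=\lceil Kj^{2/d}\rceil$. By deleting at most one term of the infinite sequence $X$ we can obtain a sequence of independent variables, the $j$-th of which has a density in ${\cal D}_{m(j)}$.
\end{itemize}
\end{theorem}

Inequality (\ref{eq:new}) replaces (\ref{eq:guan}). The growth of the degree in (iii) is the one used by \cite{Guan2015}. Part (iii) needs both the unequal costs of Theorem \ref{thm:main} and the logarithm of Theorem \ref{thm:approx}, since Lorentz's rate would lead to the harmonic series.

\section{Examples}\label{sect:examples}
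In the following examples the observations are uniform on $[0,1]$.
\begin{itemize}
\item[(i)] {\em Two out of three.} Take $k=2$, $r_1=r_2=3/2$ and $Z_i=-\log X_i$ in the deletion algorithm. If $x<y<z$ are the ordered observations, it deletes $y$ with probability $\frac38\sqrt{x/y}$ and deletes $x$ otherwise. The two that remain are independent beta$(3/2,1)$.
\item[(ii)] {\em Degree one.} Let $Q$ have density $1+\epsilon(2t-1)$ with $0\le\epsilon\le1$. A set of length $u$ has probability at least $(1-\epsilon)u+\epsilon u^2\ge u^{1+\epsilon}$. So $\rho=c=1+\epsilon$, and the fluctuation is removed with no loss of pace.
\item[(iii)] {\em Degree two.} For beta$(2,2)$ the least probability of a set of length $u$ is $(3u^2-u^3)/2$. So $c=3/2$ and $\rho=2$. The best deviation has order $\log n$ for $3/2<r<2$.
\item[(iv)] {\em Grouped data.} Group the density in (ii) with $\epsilon=0.2$ into two classes of equal width. The class probabilities are $0.45$ and $0.55$, so that $c=1.1$ and $\rho=-\log_2 0.45\approx1.152$.
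\item[(v)] {\em A Markov chain.} Consider the stationary chain with transition density $1+\epsilon(2y-1)(2t-1)$ from $y$ to $t$. By (ii) it satisfies (\ref{eq:cond}) with $r_j=1+\epsilon$. So it is a subsequence of $X$ whose $j$-th term appears by position $\lceil(1+\epsilon)j\rceil$.
\end{itemize}

\section{Concluding Remarks}
Like the usual acceptance-rejection method, the thinning of Theorem \ref{thm:main} is exact, preserves the order of the data, and produces values that are independent of their positions. In addition it meets a deterministic deadline for every accepted observation. As in Guan's argument, the rule depends on the true distribution, so in estimation it is a tool for proofs. An exact model of growing dimension does not by itself give a parametric rate of estimation, and no such rate is used or claimed here.

The rule is explicit for finitely many exponential targets, while in general only its existence is proved. We have not determined the best order of $\Gamma_n$ in the boundary case $r=c<\rho$. Nor do we know whether the costs $r_j$ may be allowed to depend on $Y_1,\ldots,Y_{j-1}$.

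\appendix
\section{Proofs}
\subsection{Proof of Lemma \ref{lem:cost}}
\begin{proof}
If $\rho<\infty$, taking complements gives $Q(A)\le1-\{1-P(A)\}^\rho\le\rho P(A)$, which proves (i). In (ii), with $u=P(A)$, we have
$$Q(A)\ge\max\{(1-\epsilon)u,\;1-(1+\epsilon)(1-u)\}.$$
The right side is the polygon with vertices $(0,0)$, $(1/2,(1-\epsilon)/2)$ and $(1,1)$. In (iii), by the Neyman--Pearson lemma, $(P(A),Q(A))$ lies on or above the polygon whose vertices are the pairs of partial sums, and each vertex is attained. The convex function $u^r$ lies below a polygon if and only if it does so at the vertices. This gives (ii) and (iii).
\end{proof}

\subsection{Proof of Theorem \ref{thm:one}}
\begin{proof}
The failure times are almost surely distinct. By (\ref{eq:balance}), $H_0=0$ and $H_{k+1}=1$ initially, and both steps preserve these values. For $i=1,\ldots,k+1$ put
$$h_i=H_i-H_{i-1},\qquad \sigma_i=s_i-r_{i-1}H_{i-1}-r_iG_i,\qquad \lambda_i=a_{i-1}+b_i.$$
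The definitions give
\begin{gather}
s_ih_i-\sigma_i=\gamma_iH_{i-1}+\alpha_iG_i,\label{eq:id1}\\
\sigma_i+\alpha_i=r_iH_i-r_{i-1}H_{i-1},\qquad \sigma_i+\gamma_i=r_{i-1}G_{i-1}-r_iG_i.\label{eq:id2}
\end{gather}
For $j=1,\ldots,k$ put
$$w_j=r_j-\alpha_j\one(j\notin S),\qquad \bar w_j=r_j-\gamma_{j+1}\one(j+1\notin S),$$
$$u_j=w_jH_j-a_j,\qquad v_j=\bar w_jG_j-b_j.$$
By (\ref{eq:balance}), $a_j+b_j\le\min(w_j,\bar w_j)$. We claim that at all times
\begin{equation}\label{eq:inv}
h_i\ge0\ \ (1\le i\le k+1),\qquad \sigma_i\ge0\ \ (i\in S),\qquad u_j,v_j\ge0\ \ (1\le j\le k).
\end{equation}
At time zero $r_jH_j=a_j$ and $r_jG_j=b_j$. Hence $u_j=v_j=0$, and $\sigma_i=s_i-a_{i-1}-b_i=0$ by (\ref{eq:balance}). Then $h_i\ge0$ by (\ref{eq:id1}).

{\em The drift preserves (\ref{eq:inv}).} Equation (\ref{eq:drift}) keeps each $H_j$ in $[0,1]$. Since
$$H_j'=a_j-(a_j+b_j)H_j\ge-u_j,\qquad G_j'=b_j-(a_j+b_j)G_j\ge-v_j,$$
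we have $u_j'\ge-w_ju_j$ and $v_j'\ge-\bar w_jv_j$. So $u_j$ and $v_j$ stay nonnegative. Next, $a_i=a_{i-1}+\alpha_i\one(i\in S)$ and $b_{i-1}=b_i+\gamma_i\one(i\in S)$. Substitution in (\ref{eq:drift}) yields
\begin{equation}\label{eq:h}
h_i'=-\lambda_ih_i+\one(i\in S)(\gamma_iH_{i-1}+\alpha_iG_i)
\end{equation}
and, for $i\in S$,
$$\sigma_i'=-\lambda_i\sigma_i+\gamma_i(r_{i-1}H_{i-1}-a_{i-1})+\alpha_i(r_iG_i-b_i).$$
The second term on the right vanishes if $i=1$ and is at least $\gamma_iu_{i-1}$ otherwise. The third vanishes if $i=k+1$ and is at least $\alpha_iv_i$ otherwise. Thus $h_i'\ge-\lambda_ih_i$ and $\sigma_i'\ge-\lambda_i\sigma_i$, as needed.

{\em A jump preserves (\ref{eq:inv}).} Suppose that $l\in S$ fails. Then $h_i$ is multiplied by $r_{l-1}/s_l\ge1$ if $i<l$, and by $r_l/s_l\ge1$ if $i>l$, while $h_l$ is replaced by $\sigma_l/s_l\ge0$. By (\ref{eq:id2}), the same factors multiply $\sigma_i+\alpha_i$ if $i<l$, and $\sigma_i+\gamma_i$ if $i>l$. So $\sigma_i$ stays nonnegative for $i\in S\setminus\{l\}$.

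Just before the jump we have, for $1\le j\le k$,
\begin{equation}\label{eq:cap}
w_jG_j\le s_j,\qquad \bar w_jH_j\le s_{j+1}.
\end{equation}
The first inequality follows from $\sigma_j\ge0$ if $j\in S$, and from $w_j=s_j$ if $j\notin S$. The second follows in the same way from $\sigma_{j+1}\ge0$ or $\bar w_j=s_{j+1}$.

Consider $u_j$. If $l>j$, then $H_j$ does not decrease and $w_j,a_j$ do not change. If $l=j$, the new value is $(s_j-r_jG_j)-(a_j-\alpha_j)=u_j$. If $l<j$, the increment is $\alpha_l(1-w_jG_j/s_l)$. It is nonnegative by (\ref{eq:cap}), because $s_j=s_l=1$.

Consider $v_j$. If $l\le j$, then $G_j$ does not decrease and $\bar w_j,b_j$ do not change. If $l=j+1$, the new value is $(s_{j+1}-r_jH_j)-(b_j-\gamma_{j+1})=v_j$. If $l>j+1$, the increment is $\gamma_l(1-\bar w_jH_j/s_l)$. It is nonnegative by (\ref{eq:cap}), because $s_{j+1}=1\le s_l$. This proves (\ref{eq:inv}) and the first assertion.

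{\em The distribution after deletion.} Fix $i$ and the values $Z_l$, $l\ne i$. Let $\tilde r_l=r_l$ for $l<i$ and $\tilde r_l=r_{l-1}$ for $l>i$, and define
$$L(t)=\prod_{l\ne i}(\tilde r_l/s_l)^{\one(Z_l\le t)}\exp\{-(\tilde r_l-s_l)\min(Z_l,t)\}.$$
Then $L(\infty)$ is the likelihood ratio of the rates $\tilde r_l$ to the rates $s_l$. Between failures $L'=-\lambda_iL$, and at each $Z_l$, $l\ne i$, the functions $L$ and $h_i$ are multiplied by the same factor.

Let $\tilde h_i$ and $\tilde\sigma_i$ be obtained by running the algorithm with $Z_i=\infty$, and put $\psi(t)=e^{-s_it}\tilde h_i(t)/L(t)$. This function is continuous. By (\ref{eq:id1}) and (\ref{eq:h}),
$$\psi'(t)=-e^{-s_it}\tilde\sigma_i(t)/L(t)$$
except at finitely many points. Also $\psi(\infty)=0$, since $0\le\tilde h_i\le1$ and $L$ is eventually a positive constant. If $Z_i=t$, then $h_i$ jumps to $\tilde\sigma_i(t)/s_i$ at time $t$, and $h_i/L$ is constant afterwards. Therefore
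$$\Pr(I=i\mid Z_l,\ l\ne i)=L(\infty)\int_0^\infty s_ie^{-s_it}\frac{\tilde\sigma_i(t)}{s_iL(t)}\,dt=L(\infty)\psi(0)=h_i(0)L(\infty).$$
So $\Pr(I=i)=h_i(0)$, and given $I=i$ the remaining variables are independent exponentials with rates $r_1,\ldots,r_k$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
\begin{proof}
We first treat the first $J$ targets. Let $n=\lceil R_J\rceil$, and let ${\cal T}$ be the finite set of strictly increasing integer vectors $(\tau_1,\ldots,\tau_J)$ that satisfy (\ref{eq:schedule}).

{\em Step 1: exponential targets.} Let $E_1,\ldots,E_n$ be independent exponentials with rate 1. We construct a random $T\in{\cal T}$, independent of $E_T$, such that the $E_{T_j}$ are independent exponentials with rates $r_j$. We may assume that $R_J$ is an integer. Otherwise we append a rate in $[1,2)$ that makes the sum an integer, and at the end discard the extra target and the extra observation.

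We use induction on $n=R_J$, the case $n=0$ being empty. If $r_1=1$, take $T_1=1$ and apply the induction hypothesis to $E_2,\ldots,E_n$ and $r_2,\ldots,r_J$. If $r_1>1$, then $R_J-J$ is a positive integer. Let $k$ be the first index with $R_k-k\ge1$, and put $s=R_k-k$. Since $R_{k-1}<k$, we have $1\le s<r_k$.

The rates $s,r_{k+1},\ldots,r_J$ have sum $n-k$. Apply the induction hypothesis to these rates and $E_{k+1},\ldots,E_n$, independently of $E_1,\ldots,E_k$. We obtain positions $T'$, numbered as in the original sequence, and values $Z_{k+1},W_{k+1},\ldots,W_J$. The three objects
$$T',\qquad (W_{k+1},\ldots,W_J),\qquad (E_1,\ldots,E_k,Z_{k+1})$$
are independent. Apply Theorem \ref{thm:one} to the third, using a new random number. This gives an index $I$ and values $W_1,\ldots,W_k$. The variables $W_1,\ldots,W_J$ have the required joint distribution. Their positions $T$ are increasing and are a function of $(I,T')$, so they are independent of the values.

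It remains to check (\ref{eq:schedule}). For $j\le k$ we have $R_{j-1}<j<R_j$. If $j<k$, then $T_j\in\{j,j+1\}$, which suffices. The position $T_k$ is either $k$ or the position of $Z_{k+1}$, which lies strictly between $k$ and $k+s+1=R_k+1$. For $j>k$ the induction hypothesis applies, because the partial sums of $s,r_{k+1},\ldots,r_J$ are $R_k-k,\ldots,R_J-k$.

Denote the distribution of $T$ by $\pi_J$. The variables $U_i=e^{-E_i}$ are independent uniforms. The variables $V_j=U_{T_j}$ are independent of each other and of $T$, and $\Pr(V_j<v)=v^{r_j}$ for $0\le v\le1$.

{\em Step 2: general targets.} Let $\mu_J$ be the distribution of $(Y_1,\ldots,Y_J)$. We use Theorem 11 of \cite{Strassen1965}: distributions $\eta_1,\eta_2$ on two Polish spaces have a coupling supported on a closed relation if $\eta_2(O)\le\eta_1\{x:x\mbox{ is related to a point of }O\}$ for every open set $O$. Take $\eta_1=P^n$ and $\eta_2=\pi_J\otimes\mu_J$, and relate $x$ to $(\tau,y)$ when $x_\tau=y$. Passing to complements, it suffices to prove that for arbitrary Borel sets $B_\tau\subset\Omega^J$,
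\begin{equation}\label{eq:hall}
P^n(A)\le\sum_{\tau\in{\cal T}}\pi_J(\tau)\mu_J(B_\tau),\quad\mbox{where}\quad A=\bigcap_{\tau\in{\cal T}}\{x:x_\tau\in B_\tau\}.
\end{equation}

We use compression, a standard device in combinatorics \citep[see, for example,][]{Bollobas1991}. Let $B$ be a Borel subset of a finite product of copies of $\Omega$ and $(0,1)$, whose $i$-th factor is $\Omega$. Define ${\cal C}_iB$ by replacing that factor with $(0,1)$, and each section $F\subset\Omega$ of $B$ in direction $i$ with the interval $(0,P(F))$. Give $\Omega$ the measure $P$ and $(0,1)$ Lebesgue measure. By Fubini's theorem, ${\cal C}_iB$ is a Borel set with the same product measure as $B$. Clearly ${\cal C}_i$ preserves inclusion. Put
$$A^*={\cal C}_1\cdots{\cal C}_nA,\qquad B_\tau^*={\cal C}_1\cdots{\cal C}_JB_\tau,$$
so that the last coordinate is compressed first.

The operation ${\cal C}_i$ takes the cylinder $\{x:x_\tau\in B\}$ to $\{x:x_\tau\in{\cal C}_jB\}$ if $i=\tau_j$. It takes it to a cylinder with the same base $B$ if $i$ is not an entry of $\tau$. Since $\tau$ is increasing, it follows that $A^*\subset\{u:u_\tau\in B_\tau^*\}$ for every $\tau\in{\cal T}$. By Step 1,
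\begin{equation}\label{eq:first}
P^n(A)=\Pr(U\in A^*)\le\Pr(U_T\in B_T^*)=\sum_{\tau}\pi_J(\tau)\Pr(V\in B_\tau^*).
\end{equation}
Now fix $\tau$, take $Y$ independent of $V$, and set
$$p_j=\Pr\{(Y_1,\ldots,Y_j,V_{j+1},\ldots,V_J)\in{\cal C}_{j+1}\cdots{\cal C}_JB_\tau\},\quad j=0,\ldots,J.$$
Condition on $Y_1,\ldots,Y_{j-1}$ and $V_{j+1},\ldots,V_J$, and let $F$ be the resulting section of ${\cal C}_{j+1}\cdots{\cal C}_JB_\tau$ in direction $j$. The event defining $p_j$ is $\{Y_j\in F\}$, which has conditional probability at least $P(F)^{r_j}$ by (\ref{eq:cond}). The event defining $p_{j-1}$ is $\{V_j<P(F)\}$, which has conditional probability exactly $P(F)^{r_j}$. Hence
$$\Pr(V\in B_\tau^*)=p_0\le p_1\le\cdots\le p_J=\mu_J(B_\tau).$$
With (\ref{eq:first}) this proves (\ref{eq:hall}).

{\em Step 3: the infinite sequence.} Extend the coupling of Step 2 by independent observations $X_i$, $i>n$, and by $T_j=\lceil R_j\rceil$, $j>J$. This gives a pair $(X,T^{(J)})$ in which $T^{(J)}$ is a schedule. The schedules form a compact set in the product topology. So the distributions of $T^{(J)}$, which depend only on the $r_j$, converge along a subsequence to some $\pi$. The distributions of $(X,T^{(J)})$ are tight, and converge along a further subsequence to that of a pair $(X,T)$.

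For fixed $j$ the map $(x,\tau)\mapsto(\tau,x_{\tau_1},\ldots,x_{\tau_j})$ is continuous. For $J\ge j$ the first $j$ values selected by $T^{(J)}$ have distribution $\mu_j$ and are independent of $T^{(J)}$. Thus $(T,X_{T_1},\ldots,X_{T_j})$ has distribution $\pi\otimes\mu_j$ for every $j$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:fluct}}
\begin{proof}
(i) Apply Theorem \ref{thm:main} with all $r_j=r$, so that $r(j-1)<T_j<rj+1$. If $j\le n/r$, then $T_j\le n$. If $T_j\le n$, then $j<n/r+1$.

(ii) For the lower bound we compare rare stretches of the two sequences, an idea which in the theory of strong approximation goes back to \cite{Bartfai1966}. Choose $A$ and $q$ with $Q(A)<q<p^r$, where $p=P(A)$. Then $p>0$, and $p<1$ because $Q\ll P$. In $n$ Bernoulli trials with success probability $p$, the longest run of successes is a.s.\ asymptotic to $\log n/\log(1/p)$ \citep{Erdos1970}. Let $\ell_n$ be the length of the longest run of $X_1,\ldots,X_n$ in $A$. At least $\ell_n/r-2\Gamma_n$ observations of this run are accepted. They form a run in $A$ among the first $n$ terms of $X_T$, and such runs eventually have length at most $\log n/\log(1/q)$. Therefore
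$$\liminf_{n\to\infty}\frac{2\Gamma_n}{\log n}\ge\frac1{r\log(1/p)}-\frac1{\log(1/q)}>0\quad\mbox{a.s.}$$

For the upper bound let $\xi_i$ be the acceptance indicators of the usual method, which are independent with mean $1/c>1/r$. Accept $X_i$ if $\xi_i=1$ and $\nu(i-1)+1\le i/r$. The positions depend only on the $\xi_i$, so the accepted values are i.i.d.\ from $Q$ and independent of the positions. If an observation with $\xi_i=1$ is refused, then $i/r-\nu(i)<1$. Considering the last $i\le n$ at which this inequality holds, we get
$$0\le\frac nr-\nu(n)\le1+\max_{0\le i\le n}\sum_{l=i+1}^n\Big(\frac1r-\xi_l\Big).$$
Choose $\kappa>0$ with $\lambda=\E\exp\{\kappa(1/r-\xi_1)\}<1$. The maximum exceeds $x$ with probability at most $e^{-\kappa x}/(1-\lambda)$. The Borel--Cantelli lemma gives $\Gamma_n={\cal O}(\log n)$ a.s.

(iii) Choose $A$ with $Q(A)>rP(A)$. The first $\nu(n)$ accepted observations include no more points of $A$ than $X_1,\ldots,X_n$ do. By the strong law of large numbers, $\limsup_n\nu(n)/n\le P(A)/Q(A)<1/r$ a.s.
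\end{proof}

\subsection{Proof of Theorem \ref{thm:approx}}
For $y\ge0$ let ${\cal E}_y$ be the ellipse $|z|+|1-z|=\cosh y$. We use three classical facts \citep[see][Chapters 4 and 7]{DeVore1993}.
\begin{itemize}
\item[(a)] For $f\in{\cal F}$ and $D>d$, some polynomial of degree at most $D$ is uniformly within $C_2D^{-d}$ of $f$, where $C_2$ depends only on $d$ and $M$.
\item[(b)] A polynomial $q$ of degree at most $D$ satisfies $|q|\le e^{Dy}\|q\|$ on ${\cal E}_y$.
\item[(c)] A real polynomial bounded by $B$ on ${\cal E}_y$, $y>0$, is within $2Be^{-Dy}/(e^y-1)$, uniformly on $[0,1]$, of a real polynomial of degree at most $D$.
\end{itemize}
Let $\phi_{mj}=\beta_{mj}/(m+1)$, and write a polynomial of degree at most $m$ as $q=\sum_j[q]_j\phi_{mj}$. \cite{Vinayak2019} proved a bound of the following kind for Chebyshev polynomials, with an additional factor that grows with $m$. We need one without that factor.

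\begin{lemma}\label{lem:coef}
If $q$ has degree at most $D\le m/2$, then $\max_j|[q]_j|\le3e^{2D^2/m}\|q\|$.
\end{lemma}
\begin{proof}
Since $[q]_0=q(0)$ and $[q]_m=q(1)$, let $0<j<m$. Put $t=j/m$, $v=mt(1-t)$, $\zeta=1-t+te^{i\varphi}$ and $z=te^{i\varphi}/\zeta$. Then $\zeta^mq(z)=\sum_l[q]_l\phi_{ml}(t)e^{il\varphi}$, so
$$[q]_j\phi_{mj}(t)=\frac1{2\pi}\int_{-\pi}^{\pi}\zeta^mq(z)e^{-ij\varphi}d\varphi.$$
When $\zeta\ne0$, the point $z$ lies on ${\cal E}_y$ with $\cosh y=1/|\zeta|$. For $0\le x\le1$,
$$\sup_y(xy-\log\cosh y)=\tfrac12\{(1+x)\log(1+x)+(1-x)\log(1-x)\}\le x^2.$$
Taking $x=2D/m$ and using (b), we obtain $|\zeta|^{m/2}|q(z)|\le e^{2D^2/m}\|q\|$. Moreover $|\zeta|^2=1-4t(1-t)\sin^2(\varphi/2)$ gives $|\zeta|^{m/2}\le\exp(-v\varphi^2/\pi^2)$. Hence
$$|[q]_j|\,\phi_{mj}(t)\le\tfrac12\sqrt{\pi/v}\;e^{2D^2/m}\|q\|.$$
Finally $\phi_{mj}(j/m)\ge(8v)^{-1/2}$ \citep[Chapter 10, Lemma 7]{MacWilliams1977}, and $\sqrt{2\pi}<3$.
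\end{proof}

\begin{proof}[Proof of the theorem]
{\em Upper bounds.} Let $D_0>d$ be an integer to be chosen, and $D_l=2^lD_0$. By (a) there are polynomials $q_l$ of degree at most $D_l$ with $\|f-q_l\|\le C_2D_l^{-d}$. Let $l^*$ be the largest $l$ with $D_l^2\le(d/8)m\log m$. For large $m$ it exists and $D_{l^*}\le m/2$. For $l\le l^*$ we have
$$e^{2D_l^2/m}\le e^2D_l^{d/2}.$$
Indeed, the left side is at most $e^2$ if $D_l^2\le m$, and at most $m^{d/4}\le D_l^{d/2}$ otherwise. Applying Lemma \ref{lem:coef} to each $q_l-q_{l-1}$ and summing gives
$$\max_j|[q_{l^*}-q_0]_j|\le3e^2C_2(1+2^d)\sum_{l\ge1}D_l^{-d/2}.$$
Fix $D_0$ so large that the right side and $C_2D_0^{-d}$ are both at most $\delta/4$. Then $3\delta/4\le q_0\le M+1$ on $[0,1]$, and $q_0$ has fixed degree. For fixed $i$,
$$[t^i]_j=\binom ji\Big/\binom mi=(j/m)^i+{\cal O}(1/m).$$
Thus $[q_0]_j=q_0(j/m)+{\cal O}(1/m)\ge\delta/2$ for large $m$, uniformly in $j$ and $f$. All coefficients of $q_{l^*}$ are therefore positive, and $g=q_{l^*}/\int_0^1q_{l^*}$ belongs to ${\cal D}_m$. Since $4D_{l^*}^2>(d/8)m\log m$, we have $\|f-g\|={\cal O}(\varepsilon_m)$. As $f\ge\delta$, Lemma \ref{lem:cost} gives $c(f,g)-1\le\rho(f,g)-1={\cal O}(\varepsilon_m)$.

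{\em Lower bounds.} Let $D=\lceil\{(2d+4)m\log m\}^{1/2}\rceil$ and
$$f(t)=1+\eta\cos(4\pi Dt),\qquad \eta=\min(1-\delta,M-1)(4\pi D)^{-d}.$$
Then $f\in{\cal F}$, and $\eta$ has order $\varepsilon_m$. Any $g\in{\cal D}_m$ has coefficients $[g]_j\in[0,m+1]$, so on ${\cal E}_y$,
$$|g(z)|\le(m+1)(|z|+|1-z|)^m\le(m+1)e^{my^2/2}.$$
By (c) with $y=D/m$, there is a polynomial $q$ of degree at most $D$ with
$$\|g-q\|\le2m(m+1)e^{-D^2/(2m)}\le4m^{-d}.$$
The polynomial $q-1$ changes sign at most $D$ times. So it does not change sign on at least $D$ of the $2D$ periods of $f$. Each such period contributes at least $\eta/(2\pi D)$ to $\int|f-q|$. Hence
$$\int_0^1|f-g|\ge\frac{\eta}{2\pi}-4m^{-d},$$
which has order $\varepsilon_m$. The three lower bounds follow from $\int|f-g|\le\|f-g\|$ and
$$\int_0^1|f-g|=2\int_0^1(g-f)_+\le2\{c(f,g)-1\}\le2\{\rho(f,g)-1\}.$$
\end{proof}

\subsection{Proof of Theorem \ref{thm:bernstein}}
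\begin{proof}
Let $C=2C_1$. By Theorem \ref{thm:approx}, for $m\ge m_0$ there is $f_m\in{\cal D}_m$ with $\rho(f,f_m)\le1+C\varepsilon_m$.

(i) Apply Theorem \ref{thm:fluct}(i) with $r=1+C\varepsilon_m$, and note that $n-\lfloor n/r\rfloor\le\lceil n(r-1)\rceil$.

(ii) By Theorem \ref{thm:fluct}(i) and Remark \ref{rem:fixed}, deleting one of $n$ observations can leave a sample from $g$ if and only if $\rho(f,g)-1\le1/(n-1)$. If $m\sim\kappa n^{2/d}/\log n$, then $n\varepsilon_m\to(2\kappa/d)^{-d/2}$. Theorem \ref{thm:approx} gives the first assertion for a large constant $\kappa$, and the second for a small one. Since the models are nested, these extend to all larger and all smaller degrees, respectively.

(iii) Let $r_j=1+C\varepsilon_{m(j)}$ with $K\ge\max(m_0,e)$. Then
$$\sum_{j\ge1}(r_j-1)\le CK^{-d/2}\sum_{j\ge1}\frac1{j\{1+(2/d)\log j\}^{d/2}}.$$
The series converges because $d>2$, so the right side is at most one for large $K$. Apply Theorem \ref{thm:main} to independent targets with densities $f_{m(j)}$. Since $R_j\le j+1$, the nondecreasing sequence $T_j-j$ takes only the values 0 and 1. Thus at most one observation is deleted.
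\end{proof}

\end{document}
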